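# A Sharp √(log S) Step-Size Limit for Sliding-Window Maximum Correntropy Filtering with Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum correntropy criterion (MCC) filter can use several measurements per iteration, taken from a sliding window or from a mini-batch. He et al. chose the mini-batch for robust compressive sensing, expecting the window to be slower and less stable. Their step-size bounds cover only the single-measurement update. This paper determines how far those bounds can be extended. We assume $N\ge4$ taps, independent Gaussian regressors with entry variance $\sigma_a^2$, a fixed kernel width and no zero attraction term. The noise is i.i.d., not identically zero, and has a finite moment of some positive order. For a window of length $S\to\infty$, the step-size limit is asymptotically $\kappa_N\sqrt{2e\log S}/\sigma_a^2$, where $\kappa_N$ is explicit and $N\kappa_N\to1/\sqrt3$ as $N\to\infty$. Below this limit the mean square deviation is bounded, and above it the filter diverges almost surely. A mini-batch has the limit $4\sqrt2/((N-1)\sigma_a^2)$ whatever its size, so a long window has the wider stability range. The window is nevertheless slower per iteration. In halving a large initial error, a batch of size $B$ saves a factor $B$, while the best-tuned window saves only a factor of order $(\log S)^{3/2}$.

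## I. Introduction

The MCC algorithm multiplies the least mean square (LMS) update by a Gaussian function of the residual, which suppresses impulsive noise [3]. He, Wang, Wang, Cao and Chen [1] combined it with the zero attraction method of Jin, Gu and Mei [2] to reconstruct sparse signals. For Gaussian regressors and Gaussian noise they derived the step-size condition
$$0<\mu<\frac{2}{(N+2)\sigma_a^2},\tag{1}$$
and remarked that the true range may be wider.

To accelerate the algorithm, [1, Sec. III-B] considers a sliding window and a random mini-batch. It rejects the window because an outlier acts repeatedly while it remains there, which may slow and destabilize the estimate. Neither update is analyzed in [1].

Other work does not decide this comparison. The energy conservation method [4] gives sufficient conditions for single-measurement updates with an error nonlinearity. The probability of divergence was studied for the least mean fourth algorithm in [6]. For correntropy filters, Chen et al. [5] showed that it is zero in a noiseless scalar example and left the noisy vector case open. Data reuse is classical for LMS [7], and a mean stability condition for a robust data-reuse filter, based on the Hessian at the optimum, appears in [8]. We know of no earlier result that gives the global stability limit of a windowed MCC filter.

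In this paper we find that limit for long windows. We use the independent-regressor model that underlies the stability analysis in [1], without zero attraction. The limit grows without bound in the window length $S$, but only as $\sqrt{\log S}$, and we identify the leading constant for every $N\ge4$. We also obtain the exact gain in speed at large errors. Of the two objections to the window, the one about speed is confirmed in this regime. The one about stability is reversed for long windows, if stability means bounded mean square deviation.

The proof reduces the filter to the repeated update of a single residual. At the relevant step sizes this scalar iteration is chaotic, and it runs for a time that is exponential in the square of the step size. The reduction uses drift criteria in the manner of Lamperti [9]. The scalar analysis adapts Jakobson's parameter exclusion [10], the Koebe principle [11], the idea of correcting the Schwarzian derivative by a coboundary [12], and the pull-back of critical neighborhoods [13]. We need estimates that are uniform in the parameter, so all of them are proved here.

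Section II gives the model, and Section III describes the scalar iteration. Section IV derives the stability limits, Section V compares convergence speeds, and Section VI concludes. The longer proofs are in the appendices.

## II. Backgrounds

### A. Measurement model

The measurements are $y_m=\boldsymbol\phi_m^T\boldsymbol x+v_m$, with $\boldsymbol x\in\mathbb R^N$ and $N\ge2$. We make two assumptions throughout.

- The rows $\boldsymbol\phi_m$ are i.i.d. $\mathcal N(0,\sigma_a^2\boldsymbol I)$.
- The noise is i.i.d. and independent of the rows, with $\mathbb P(v\ne0)>0$ and $\mathbb E|v|^\alpha<\infty$ for some $\alpha\in(0,1]$.

The noise need not be symmetric or have a mean. The Gaussian mixture and stable models of [1] are included.

### B. MCC with a window or a mini-batch

At each iteration $B$ new measurements arrive, and each is used in $S$ consecutive iterations. Let $\mathcal W(i)$ be the set in use at iteration $i$. From a deterministic $\boldsymbol w(0)$, the update is
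$$\boldsymbol w(i+1)=\boldsymbol w(i)+\mu\sum_{m\in\mathcal W(i)}\exp\Big(-\frac{e_m^2(i)}{2\sigma^2}\Big)e_m(i)\boldsymbol\phi_m,\qquad e_m(i)=y_m-\boldsymbol\phi_m^T\boldsymbol w(i).\tag{2}$$
The case $B=1$ is the gradient method for the sliding-window cost of [1]. The case $S=1$ is the gradient method for its mini-batch cost, with fresh rows.

Write $\widetilde{\boldsymbol w}=\boldsymbol x-\boldsymbol w$. We call the filter *mean-square stable* if $\sup_i\mathbb E\|\widetilde{\boldsymbol w}(i)\|^2<\infty$, and *divergent* if $\|\widetilde{\boldsymbol w}(i)\|\to\infty$ almost surely. We use the notation
$$\nu=\mu\sigma_a^2,\qquad L=\sqrt{2\log S},\qquad \psi(u)=ue^{-u^2/2}.$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

## III. Residual dynamics under data reuse

When the weight error is large, almost every measurement is rejected by the kernel. An accepted measurement therefore acts alone. Its residual, in units of $\sigma$, then follows the odd map
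$$f_a(u)=u-a\psi(u),\qquad a=\mu\|\boldsymbol\phi\|^2 .$$
Writing $f_a^S$ for the $S$-th iterate, define
$$I_S(a)=\int_{\mathbb R}\big(f_a^S(u)^2-u^2\big)\,du,\qquad \Gamma_S(\nu)=\mathbb E\,\frac{I_S(\nu Q)}{Q},\quad Q\sim\chi^2_{N-1}.\tag{3}$$

**Lemma 1.** Let $a>0$ and $\Lambda=2+\sqrt{2\log(S(1+a))}$.

(a) We have $|f_a(u)|\le\max(|u|,a/\sqrt e)$. If $|u|\le R$ and $n\ge1+e^{R^2/2}/a$, then $|f_a^n(u)|\le a/\sqrt e+1$.

(b) A point with $|u|\ge\Lambda$ moves by less than $1$ in $S$ steps. Uniformly in $a$ and $S$,
$$I_S(a)=\int_{-\Lambda}^{\Lambda}f_a^S(u)^2\,du-\tfrac23\Lambda^3+O(1).\tag{4}$$

*Proof.* For $u\ge0$ we have $-a/\sqrt e\le f_a(u)\le u$. If $1\le u\le R$, then either $f_a(u)<0$ or the modulus drops by at least $a\psi(R)$. This gives (a).

For $u\ge\Lambda$, the total displacement is at most $Sa\psi(u-1)\le(\Lambda-1)e^{-(\Lambda-2)-1/2}<1$. The integral of $2uSa\psi(u-1)$ over $u\ge\Lambda$ is bounded, which gives (b). ∎

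In particular,
$$I_S(a)\le a^3,\qquad |I_S(a)|\le C(1+L^3+a^3).\tag{5}$$

Now take $a=\sqrt e\,tL$. Residuals up to about $L$ are drawn toward the origin, and overshoot can throw them out again as far as about $tL$. For $t<1$ they turn out to spend nearly all their time near this maximal level. For $t>1$ they stall after the first throw beyond $L$. Accordingly, let $H(t)=t^2$ for $t\le1$, and for $t>1$ let
$$H(t)=\text{the average of }\big(t\sqrt e\,\psi(y)\big)^2\text{ over }\{y>0:\ t\sqrt e\,\psi(y)>1\}.$$
Then $H$ is continuous and $\min(t^2,1)\le H(t)\le t^2$.

The function $H$ is also nondecreasing. Since $\log\psi$ is concave, the length
$$\omega(s)=|\{y>0:\psi(y)>e^s\}|$$
is concave on $s\le-1/2$. Hence $\omega(s+\eta)/\omega(s)$ is nonincreasing in $s$ for each $\eta>0$, and the law being averaged increases stochastically with $t$.

**Proposition 1.** As $S\to\infty$:

(i) $L^{-3}I_S(\sqrt e\,tL)\to2H(t)-\frac23$ in Lebesgue measure on every compact interval of $t>0$.

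(ii) For all large $S$, $I_S(a)\ge L^3$ for every $a\ge2\sqrt e\,L$.

The proof is given in Appendix B.

## IV. Stability analysis

### A. Conditions for mean-square stability

**Theorem 1.** Fix $N\ge2$, $B$, $S$, $\mu$ and $\sigma$, and put $\gamma=B\,\Gamma_S(\nu)/\sqrt{2\pi}$.

(a) If $\gamma<0$, the filter (2) is mean-square stable.

(b) If $\gamma>0$, it is divergent.

(c) Let $r=\sigma_a\|\widetilde{\boldsymbol w}(0)\|/\sigma\to\infty$. If $\theta>0$ and $1+\frac32\gamma\theta>0$, then in probability
$$\frac{\|\widetilde{\boldsymbol w}(\lfloor\theta r^3\rfloor)\|^3}{\|\widetilde{\boldsymbol w}(0)\|^3}\to1+\tfrac32\gamma\theta .$$

The proof is given in Appendix A. The sign of $\gamma$ does not depend on the noise, the kernel width or the batch size.

### B. Step-size limit: mini-batch case

Direct integration gives $I_1(a)=-2\sqrt{2\pi}\,a+\frac{\sqrt\pi}{2}a^2$, so
$$\Gamma_1(\nu)=-2\sqrt{2\pi}\,\nu+\tfrac{\sqrt\pi}{2}(N-1)\nu^2.\tag{6}$$

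**Corollary 1.** For $S=1$ and every $B$, the filter is mean-square stable if $\mu<4\sqrt2/((N-1)\sigma_a^2)$. It is divergent if the reverse strict inequality holds.

### C. Step-size limit: sliding-window case

For $N\ge4$, let $Q'\sim\chi^2_{N-3}$ and define $\kappa_N>0$ by
$$\mathbb E\,H(\kappa_NQ')=\tfrac13 .$$
The left side is continuous and strictly increasing in $\kappa_N$, so the solution is unique.

**Theorem 2.** Fix $N\ge4$ and $\epsilon\in(0,1)$, and put
$$\mu^*(S)=\frac{\kappa_N\sqrt{2e\log S}}{\sigma_a^2}.$$
There is $S_0=S_0(N,\epsilon)$ such that, for $S\ge S_0$, the filter (2) is

- mean-square stable for every $0<\mu\le(1-\epsilon)\mu^*(S)$;
- divergent for every $\mu\ge(1+\epsilon)\mu^*(S)$.

Moreover, $\kappa_N\ge(3(N-1)(N-3))^{-1/2}$, and $N\kappa_N\to1/\sqrt3$ as $N\to\infty$.

*Proof.* The form of the chi-square density gives
$$\Gamma_S(\nu)=\frac{\mathbb E\,I_S(\nu Q')}{N-3}.\tag{7}$$
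By Theorem 1 it suffices to find the sign of this expectation. We treat three ranges of $\nu$.

*Small step sizes.* If $a\le2$, then $|f_a(u)|\le|u|$, so $I_S(a)\le I_1(a)\le-3a$. If $2\le a\le L/4$ and $S$ is large, Lemma 1(a) gives $|f_a^S(u)|\le L/5$ on $|u|\le L/2$, and the integrand in (3) is nonpositive elsewhere. Hence $I_S(a)\le-L^3/25$ in that range. Together with (5), this shows that for large $S$ and $\nu\le1$,
$$\mathbb E I_S(\nu Q')\le-3\nu\,\mathbb E[Q';Q'\le2]+\nu^3\,\mathbb E[Q'^3;Q'>L/4]<0 .$$
For $1\le\nu\le c_0L$, with $c_0\le1/12$ small enough,
$$\mathbb E I_S(\nu Q')\le-\tfrac1{25}L^3\,\mathbb P(2\le Q'\le3)+c_0^3L^3\,\mathbb EQ'^3<0 .$$

*Large step sizes.* By (4) for $a\le L^2$, and by Proposition 1(ii) beyond,
$$\inf_{a>0}I_S(a)\ge-(\tfrac23+o(1))L^3.\tag{8}$$
Choose $c_1$ with $\mathbb P(c_1Q'\ge2\sqrt e)>1/2$. Then Proposition 1(ii) and (8) make (7) positive for all $\nu\ge c_1L$.

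*Intermediate step sizes.* Write $\nu=\sqrt e\,\kappa L$, with $\kappa$ in a compact subset of $(0,\infty)$. The densities of $\kappa Q'$ are uniformly bounded on compact subsets of $(0,\infty)$, and (5) gives uniform integrability. Proposition 1(i) therefore yields, uniformly in $\kappa$,
$$L^{-3}\,\mathbb E I_S(\nu Q')\to2\,\mathbb EH(\kappa Q')-\tfrac23 .$$
The limit is negative for $\kappa<\kappa_N$ and positive for $\kappa>\kappa_N$.

Finally, the claims on $\kappa_N$ follow from $\min(t^2,1)\le H(t)\le t^2$, from $\mathbb EQ'^2=(N-1)(N-3)$, and from $Q'/N\to1$. ∎

*Remark 1:* For large $N$, the leading coefficient of $\sqrt{\log S}/(N\sigma_a^2)$ in $\mu^*$ approaches $\sqrt{2e/3}$. The growth in $S$ is very slow, so the practical content of Theorem 2 is mainly the upper limit. A mini-batch can improve (1) by the factor $2\sqrt2(N+2)/(N-1)$ and no more. A window can improve it by a factor of order $\sqrt{\log S}$ and no more.

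*Remark 2:* Condition (1) does not involve the regularization parameter $\lambda$ of [1]. Any extension of it that is valid for all $\lambda\ge0$ must respect these limits.

*Remark 3:* As in [1], stability means that the mean square deviation is bounded. It need not be small near the limit.

## V. Convergence speed comparison

Suppose $\gamma<0$. By Theorem 1(c), a large initial error has been halved at iteration $Tr^3$, where
$$T=\frac{7}{12|\gamma|}=\frac{7\sqrt{2\pi}}{12B\,|\Gamma_S(\nu)|}.$$

**Theorem 3.** Let $N\ge4$, and minimize $T$ over the step sizes with $\gamma<0$. For a mini-batch ($S=1$),
$$\min T=\frac{7\sqrt2\,(N-1)}{48B}.$$
For a sliding window ($B=1$), as $S\to\infty$,
$$\inf T=(1+o(1))\frac{7\sqrt\pi\,(N-3)}{16(\log S)^{3/2}},$$
and every fixed step size attains this value asymptotically.

*Proof.* The minimum of (6) is $-4\sqrt\pi/(N-1)$. For the window, (7) and (8) give $-\Gamma_S(\nu)\le(\frac23+o(1))L^3/(N-3)$, uniformly in $\nu$. For fixed $a$, Lemma 1 gives $I_S(a)/L^3\to-\frac23$. By (5) and dominated convergence, the bound is attained for each fixed $\nu$. ∎

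At equal cost per iteration ($B=S$), the best mini-batch is thus faster than the best window by a factor of order $S/(\log S)^{3/2}$. The window uses fewer new measurements, by a factor of order $(\log S)^{3/2}$.

## VI. Conclusion

For independent Gaussian regressors and no zero attraction, we determined how far a window or a mini-batch can extend the stability range of the MCC filter. The batch size has no effect. A window of length $S$ extends the range by a factor of exact order $\sqrt{\log S}$, with a leading constant that does not depend on the noise. Its gain in speed at large errors is of exact order $(\log S)^{3/2}$. We have not treated zero attraction, kernel annealing, the recycling of a finite sensing matrix, or the boundary case $\Gamma_S(\nu)=0$.

## Appendix A. Proof of Theorem 1

Put $\boldsymbol h=\sigma_a\widetilde{\boldsymbol w}/\sigma$, and rescale the rows by $\sigma_a$ and the noise by $\sigma$. The rows become standard Gaussian, and
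$$\boldsymbol h(i+1)=\boldsymbol h(i)-\nu\sum_{m\in\mathcal W(i)}\psi\big(\boldsymbol\phi_m^T\boldsymbol h(i)+v_m\big)\boldsymbol\phi_m .$$
Let $r_i=\|\boldsymbol h(i)\|$ and $s_i=1+r_i^2$. Let $\mathcal F_i$ be generated by the measurements that arrived before iteration $i$. Those among them that are still in use are called *stored*. Time $i$ is *regular* if all stored rows have norm at most $2\log r_i$. Constants in this appendix may depend on $N$, $B$, $S$, $\nu$ and the noise.

### A. The drift at large errors

**Lemma 2.** Let $i'=i+2S$ and $D=s_{i'+1}-s_{i'}$. Uniformly over regular times, as $r=r_i\to\infty$,
$$\mathbb E[D\mid\mathcal F_i]=\frac{\gamma+o(1)}{r},\qquad \mathbb E[\,|D|\mid\mathcal F_i]=O(r^{-\alpha/2}).$$

*Proof.* Put $\ell=\log r$. Call a measurement *fresh* if it arrives at one of the iterations $i,\dots,i'$. Call a quantity *negligible* if it is smaller than every power of $1/r$.

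Outside an event of negligible probability, all fresh rows have norm at most $\ell$. By Cauchy–Schwarz that event contributes negligibly, so we ignore it. Then $\boldsymbol h$ moves by $O(\ell)$ up to time $i'+1$.

Call a fresh measurement *near* if $|\boldsymbol\phi^T\boldsymbol h(i)+v|\le\ell^3$. Given the noise, these events are independent, and each has probability at most $\ell^3/r$. A measurement that is not near makes negligible updates. A near one satisfies $|\boldsymbol\phi^T\boldsymbol h(i')|\le C\ell^3\min(1+|v|,r)$. Up to negligible terms,
$$|D|\le C\ell^3\sum_{m\ \mathrm{near}}\min(1+|v_m|,r).$$
Since $\mathbb E\min(1+|v|,r)=O(r^{1-\alpha})$, the second claim follows. Also, the event that two or more measurements are near contributes $O(\ell^9r^{-1-\alpha})=o(1/r)$.

For $m\in\mathcal W(i')$, let $D_m$ be the value that $D$ would take if every other fresh measurement were omitted. It obeys the same bound as $D$. Each iteration is $O(\ell^2)$-Lipschitz in $\boldsymbol h$. So if at most one measurement is near, $D-\sum_mD_m$ is negligible. It therefore suffices to compute $\sum_m\mathbb E[D_m\mid\mathcal F_i]$.

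Let $\boldsymbol h^*$ be the state at which the recursion stops if all fresh measurements are omitted. It is $\mathcal F_i$-measurable, and $r^*=\|\boldsymbol h^*\|=r+O(\ell)$. In the definition of $D_m$, measurement $m$ arrives after the stored ones have left, so it acts alone on $\boldsymbol h^*$. Put
$$u=\boldsymbol\phi^T\boldsymbol h^*+v,\qquad a=\nu\|\boldsymbol\phi\|^2,\qquad k_a(u)=\sum_{j<S}\psi(f_a^j(u))=\frac{u-f_a^S(u)}{a}.$$
The window contains $B$ measurements of each age $0,\dots,S-1$. The expectations telescope over the ages to
$$B\,\mathbb E\big[\|\boldsymbol h^*-\nu k_a(u)\boldsymbol\phi\|^2-\|\boldsymbol h^*\|^2\big]=B\nu\,\mathbb E\big[-2(u-v)k_a(u)+ak_a(u)^2\big].$$
Split $\boldsymbol\phi$ along and across $\boldsymbol h^*$, and let $\varphi$ be the standard normal density. The last expression equals
$$\frac{B\nu}{r^*}\,\mathbb E_{Q,v}\int\varphi(z)\big[-2uk_a(u)+ak_a(u)^2+2vk_a(u)\big]du,\qquad z=\frac{u-v}{r^*},\quad a=\nu(Q+z^2).$$

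Because $|f_a^j(u)-u|\le Sa$, we have $|k_a(u)|+|\partial_ak_a(u)|\le C(1+a)^C(1+|u|)^{-5}$. By dominated convergence and (3), the first two terms contribute $(\gamma+o(1))/r$.

For the third term, put $F(z,u)=\varphi(z)k_{\nu(Q+z^2)}(u)$. This is odd in $u$ for fixed $z$, so we may subtract $F(-v/r^*,u)$ from $F(z,u)$ under the integral. By the mean value theorem, $v$ times the difference has modulus
$$|u|\,\frac{|v|}{r^*}\,|\partial_zF(z',u)|,\qquad\text{where }\frac{|v|}{r^*}\le|z'|+|u| .$$
This is at most $C(1+Q)^C(1+|u|)^{-3}$ and tends to zero pointwise. The third term therefore contributes $o(1/r)$. ∎

We apply Lemma 2 through Taylor's formula. Let $s=s_i$ and $g\in C^2[1,\infty)$. Suppose that $\bar g$ bounds $s|g'|+s^2|g''|$ on $[s/2,2s]$, and that $|g(s')|\le\bar g\,(s+s')^4$ for all $s'$. Outside the negligible event, $s_{i'}$ and $s_{i'+1}$ are within $O(r\ell)$ of $s$. Hence, at regular times,
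$$\mathbb E[g(s_{i'+1})-g(s_{i'})\mid\mathcal F_i]=\gamma g'(s)s^{-1/2}+o(\bar g\,s^{-3/2}).\tag{9}$$

### B. Proof of (a)

For a small $b>0$, let $g_n(s)=s^4(s^{3/2}+bn)^{-2}$. Then
$$g_0(s)=s,\qquad sg_n'\ge g_n,\qquad g_{n-1}-g_n\le2b\,g_{n-1}s^{-3/2},$$
and (9) applies with $\bar g=Cg_n(s)$, uniformly in $n$.

Choose $b$ small and then $r_*$ large. At a regular time with $r_i\ge r_*$, we get
$$\mathbb E[g_{n-1}(s_{i'+1})-g_n(s_{i'})\mid\mathcal F_i]\le0 .$$
At any other time, $r_i\le r_*+\exp(\text{largest stored norm})$, and this bound has uniformly bounded moments of all orders. Such times contribute at most $C(1+b(n-1))^{-2}$ to the expected increment.

For a horizon $n_1$, take $n=n_1-i'$ and sum over $2S\le i'<n_1$. This gives $\mathbb Es_{n_1}\le\mathbb Es_{2S}+C$, uniformly in $n_1$.

### C. Proof of (b)

Let $U_i=\mathbb E[1/s_{i+2S}\mid\mathcal F_i]$. At regular times with large $r_i$, we have $U_i=(1+o(1))/s_i$. By (9),
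$$\mathbb E[U_{i+1}\mid\mathcal F_i]\le U_i-\tfrac12\gamma s_i^{-5/2}.$$

Fix a large $r_*$. Call a state *far* if its norm is at least $10r_*$ and its stored rows have norm at most $1$. Start from a far state. Stop when $r_i<r_*$, or when a row of norm greater than $\log r_i$ arrives, and in the second case reset $U$ to $1$.

All times before stopping are regular, and the reset costs a negligible amount per step. The stopped process is thus a nonnegative supermartingale, with drift at most $-\frac14\gamma s_i^{-5/2}$ until it stops. It starts below $1/(50r_*^2)$ and can only stop above $1/(2r_*^2)$. With probability at least $1/2$ it never stops. On that event $\sum_is_i^{-5/2}<\infty$ almost surely, so $r_i\to\infty$.

Next we show that a far state is reached from every state with probability bounded below. Require $S$ iterations in which all arriving rows have norm at most $1$. If the state is then not far, its norm is below $10r_*$. Fix $\eta>0$ with $\mathbb P(\eta\le|v|\le1/\eta)>0$, and require one of the next measurements to satisfy
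$$\eta\le|v|\le1/\eta,\qquad|\boldsymbol\phi^T\boldsymbol h|\le\eta/2,\qquad R\le\|\boldsymbol\phi\|\le2R .$$
Require all other rows in this and the next $S$ iterations to have norm at most $1$. Since $N\ge2$, the probability of these events is bounded below.

The first use of the large row moves $\boldsymbol h$ by at least $cR$ and makes its residual at least $cR^2$ in modulus. Its later uses, and the other rows, move $\boldsymbol h$ by $O(1)$. For a large fixed $R$ the resulting state is far.

The conditional probability of divergence is therefore bounded below at all times. By Lévy's zero–one law, divergence is almost sure.

### D. Proof of (c)

Let $G$ be smooth, with $0\le G\le1=G(1)$ and support in a small neighborhood of $1$. Put
$$g_j(s)=G\big((s^{3/2}-\tfrac32\gamma j)/r^3\big).$$
For $j\le\theta r^3$, these functions are supported where $s\asymp r^2$. Irregular times in that region, and jumps of order $r$, have negligible probability.

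The main term of (9) cancels $g_{j+1}-g_j$ up to $o(r^{-3})$. Hence $\mathbb Eg_j(s_j)$ changes by $o(r^{-3})$ per step, and it is $1-o(1)$ at $j=\lfloor\theta r^3\rfloor$. Shrinking the support of $G$ proves the claim. ∎

## Appendix B. Proof of Proposition 1

Throughout, $a$ is large and $f=f_a$. We call $|u|$ the *height* of $u$.

### A. The return map

We have $f'(u)=1+a(u^2-1)e^{-u^2/2}$. The only critical points are $\pm\xi$, where $\xi=1-O(1/a)$. Write $f(\xi)=-A$, so that
$$A=a/\sqrt e+O(1),\qquad dA/da=\psi(\xi)=e^{-1/2}+o(1).$$
On bounded subsets of $[0,\infty)$ we have $|f'(u)|\asymp a|u-\xi|$. Also, $|f'|\ge1$ except within $O(1/a)$ of $\pm\xi$.

Put $p=\sqrt{2\log(a/2)}$ and $\Delta=[-p,p]$. Then $f(p)=-p$. Define $p=p_0<p_1<\cdots$ by $f(p_j)=p_{j-1}$. Then $p_j-p_{j-1}=a\psi(p_j)$, and $f^j$ maps $[p_{j-1},p_j]$ increasingly onto $\Delta$. Consequently,
$$\text{a point of height at most }R\text{ reaches }\Delta\text{ within }1+e^{R^2/2}/a\text{ steps.}\tag{10}$$

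A *branch* is one of the following subintervals of $\Delta$:

- the interval around $0$ that $f$ maps onto $\Delta$;
- for each $j$ with $p_j\le A-1$, the four intervals that $f$ maps monotonically onto $[p_{j-1},p_j]$ or its negative.

The first return to $\Delta$ maps each branch onto $\Delta$. The branches cover $\Delta$ except for two *gaps* of length $O(a^{-1/2})$ around $\pm\xi$.

*Cylinders* are defined recursively. The intervals $\Delta$ and $\pm[p_{j-1},p_j]$ are cylinders, mapped on $\Delta$ by the identity and by $f^j$. If $Z$ is a cylinder, let $g_Z:\Delta\to Z$ invert the corresponding iterate. For every branch $Y$, the interval $g_Z(Y)$ is a cylinder, whose iterate includes one more return.

### B. Distortion

**Lemma 3.** (a) Let $g$ be a local inverse of an iterate of $f$, defined and smooth on $(y-d,y+d)\subset[-2p,2p]$. Then $|g''(y)/g'(y)|\le2/d+Cp$. If the interval lies in $[-0.95p,0.95p]$, then $Cp$ can be replaced by $C/p$.

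(b) For every cylinder, $\max_\Delta|g_Z'|\le a^C\min_\Delta|g_Z'|$. On $[-0.9p,0.9p]$ we have $|g_Z''/g_Z'|\le C/p$.

*Proof.* Let $\operatorname{Sch}f=f'''/f'-\frac32(f''/f')^2$. Put $K(y)=C_1p^{-2}$ for $|y|\le0.95p$, and $K(y)=\max(y^2,p^2)$ otherwise. We claim that, for a large absolute constant $C_1$,
$$\operatorname{Sch}f(u)+K(u)\le K(f(u))f'(u)^2\qquad(u\ne\pm\xi).\tag{11}$$
Take $u\ge0$ and put $q=ae^{-u^2/2}$. Then $f=(1-q)u$ and $f'''=q(u^4-6u^2+3)$. There are three cases.

1. *$q\le1/20$.* Here $u>p$, $f(u)>0.95p$ and $\operatorname{Sch}f\le qu^4$. Since $(1-q)f'\ge1+qu^2/2$, we get $K(f)f'^2-K(u)\ge qu^4$.

2. *$q>1/20$ and $u\ge2$.* Here $u^2\le2p^2$ and $|f'''|\le Cu^2f'$. Since $(u^2-1)e^{-u^2/2}$ decreases on $[2,\infty)$, we also have $f'\ge p^2/20$. The left side of (11) is at most $Cp^2\le C_1p^{-2}f'^2$.

3. *$u\le2$.* A calculation gives
$$\psi'\psi'''-\tfrac32\psi''^2=-\tfrac12e^{-u^2}(u^6-4u^4+9u^2+6)<0 .$$
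Hence $\operatorname{Sch}f\le-ca^2/f'^2$. The left side of (11) is at most $p^2-ca^2/f'^2$, which is at most $p^{-2}f'^2$ by the arithmetic–geometric mean inequality.

By the chain rule for the Schwarzian derivative, (11) telescopes to $\operatorname{Sch}f^n\le K(f^n)\,((f^n)')^2$. Thus $\operatorname{Sch}g\ge-K$.

Let $\bar K$ be the supremum of $K$ on the interval, and let $\eta=g''/g'$. Then $\eta'\ge\eta^2/2-\bar K$. If $\eta(y)>\sqrt{2\bar K}+2/d$, then $\eta$ blows up within distance less than $d$ to the right. If $\eta(y)<-\sqrt{2\bar K}-2/d$, it blows up to the left. This proves (a).

For (b), it suffices to extend $g_Z$ to $[-2p,2p]$ and apply (a). The inverse of $f$ restricted to $[\xi,\infty)$ is defined on $[-A,\infty)$. Its $j$-th iterate maps $[-2p,2p]$ into $(\xi,p_{j+j'}]$, where $j'\le a^4$ by (10). If $p_j\le A-1$, then $p_{j+j'}<A$, because the spacing of these points near $A$ is at most $e^{-ca^2}$.

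The remaining inverse step of a branch is therefore defined, and it takes values in $[-p_1,p_1]\subset[-2p,2p]$. The inverse of the central branch also maps $[-2p,2p]$ into itself. These extensions can be composed. ∎

Fix $\epsilon\in(0,1/2]$ and a height $R$ with $\sqrt a/2\le R\le(1-\epsilon)A$. Let $J_R$ be the set of points of $\Delta$ that $f$ throws above the last $p_j\le R$. That $p_j$ exceeds $R-1$. The set $J_R$ has length at least $c(\epsilon)$, lies in $[-0.9p,0.9p]$, and has a complement in $\Delta$ that is a union of branches.

**Lemma 4.** Start from a uniform point of a cylinder, and count visits to $\Delta$ from the time at which the cylinder is mapped onto $\Delta$. There is $n_a=\lceil a^C\rceil$ such that:

(a) With probability at least $1-e^{-a^3}$, one of the first $n_a$ visits lies in $J_R$.

(b) Given the branches visited earlier, the first point in $J_R$ has a density within constant factors of the uniform one. If $R/a$ is bounded below, the factors are $1+o(1)$.

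*Proof.* By Lemma 3(b), each visit lies in $J_R$ with conditional probability at least $a^{-C}$, which gives (a). Part (b) follows from the bound $C/p$ in Lemma 3(b), since $J_R$ is bounded when $R/a$ is bounded below. ∎

### C. The critical orbit for most parameters

Fix $k\ge1$ and put $\rho=e^{-ka^2}$. Call $a$ *good* if there is an $m$ with the following two properties.

- **(G1)** The points $f^i(\xi)$, $1\le i\le m$, are at distance at least $ca^{-1/2}$ from $\pm\xi$.
- **(G2)** The map $f^{m+1}$ is monotone on neither $[\xi-\rho,\xi]$ nor $[\xi,\xi+\rho]$.

**Lemma 5.** The proportion of good parameters in $\Omega=[a_0,a_0+e^{-a_0}]$ tends to $1$ as $a_0\to\infty$.

*Proof.* At $a=a_0$, call a branch *high* if it lies in $J_{A/2}$. Let $k'$ be a large fixed integer. Call a cylinder *admissible* if it is built from some $[p_{j-1},p_j]\subset[A-1,A+1]$ with at most $k'n_a$ branches, of which exactly $k'$ are high, including the last.

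By Lemma 4(b), a visit to $J_{A/2}$ falls in a gap with conditional probability $O(a^{-1/2})$. With Lemma 4(a), this shows that the admissible cylinders fill a proportion $1-o(1)$ of each such interval.

Now vary $a$ in $\Omega$, keeping the itineraries fixed, and write a dot for $d/da$. Along a backward orbit $u_n,u_{n-1},\dots$ with $u_n=yp(a)$ and $|y|\le1$,
$$\dot u_j=\frac{\dot u_{j+1}+\psi(u_j)}{f'(u_j)} .$$
If $|u|\ge2$ or $|f(u)|\le A-\frac12$, then $|\psi(u)|\le Ca^{-1/2}(|f'(u)|-1)$. Along orbits made of such points, backward induction gives $|\dot u_j|\le Ca^{-1/2}$.

Applied first to the points $p_j$, this shows that the branches persist throughout $\Omega$ and are thrown no higher than $A-\frac12$. The estimate therefore applies to every admissible cylinder, whose endpoints move at speed $o(1)$.

Along the same orbits,
$$\Big|\frac d{da}\log|f'(u_j)|\Big|\le Ca\log|f'(u_j)| .$$
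For $2\le|u_j|\le a$, this follows from $|f''|\le C|u|(f'-1)$ and $\partial_af'=(f'-1)/a$. For $|u_j|\le2$, it follows from $|f''|\le Ca$ and $|f'|\ge c\sqrt a$.

Hence $\Theta(a)=-\log|g_Z'(yp(a))|$ satisfies $|\dot\Theta|\le Ca\Theta$. By Lemma 3(b), each return contributes $O(a^2)$ to $\Theta(a_0)$, so $\Theta(a_0)\le a_0^C$. Gronwall's inequality gives $|Z(a)|=(1+o(1))|Z(a_0)|$ on $\Omega$.

The critical value $A(a)$ moves at speed $e^{-1/2}+o(1)$. Consider an admissible $Z(a_0)$ inside $A(\Omega)$, outside margins of length $o(|\Omega|)$ at the two ends. Then $\{a:A(a)\in Z(a)\}$ is an interval of length $(\sqrt e+o(1))|Z(a_0)|$. These intervals have disjoint interiors, and their total length is $(1-o(1))|\Omega|$.

It remains to show that $a$ is good when $A$ lies in an admissible cylinder. Drop the last branch of that cylinder to get a cylinder $Z'$, mapped onto $\Delta$ by $f^n$. The inverse of a high branch contracts by $e^{-ca^2}$, and no inverse branch expands. Thus $|Z'|\le\rho^2$ if $k'$ is large enough.

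The point $y=f^n(A)$ lies in a high branch; say $y>0$. The two components of $Z'\setminus\{A\}$ map onto $(-p,y)$ and $(y,p)$, up to endpoints. The first interval contains $-\xi$. The second contains $\xi$ if $y<\xi$. If $y>\xi$, its image covers $(-p_1,-p)$, so its second image contains $\xi$.

Finally, $f$ maps each one-sided $\rho$-neighborhood of $-\xi$ onto an interval of length at least $\rho^2$ ending at $A$. This interval covers a component of $Z'\setminus\{A\}$. By symmetry, (G2) holds with $m=n+3$. Up to that time the critical orbit lies in branches or outside $\Delta$, which gives (G1). ∎

### D. Long orbits stay near the maximal height

Let $a=\sqrt e\,tL$, with $t$ in a compact subset of $(0,1)$. Choose $k$ so that $\rho\le S^{-2}$. For a small fixed $\epsilon$, put $R=(1-\epsilon)A$ and $R'=(1-2\epsilon)A$.

**Lemma 6.** Uniformly over good $a$ and $S/2\le n\le S$,
$$\big|\{u\in[R-1,A]:|f^n(u)|\le R'\}\big|=o(1).$$

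*Proof.* *Step 1: a density bound.* Let $W_n(u)$ be the maximal interval around $u$ on which $f^n$ is monotone. Say that $u$ has *room $d$* at time $n$ if $f^n(W_n(u))$ contains the $d$-neighborhood of $f^n(u)$. For $n\le S$, $d\le1/p$ and Borel $F\subset\Delta$, we claim
$$\big|\{u:f^n(u)\in F,\ u\text{ has room }d\text{ at time }n\}\big|\le C\Lambda|F|/d.\tag{12}$$
Cut $\Delta$ into cells of length between $d/8$ and $d/4$. By Lemma 3(a), each relevant inverse of $f^n$ has bounded distortion on the cell. The preimages of one cell are disjoint, and they lie in $[-\Lambda,\Lambda]$ by Lemma 1(b). Summing over inverses and then over cells gives (12).

*Step 2: exceptional orbits.* Let the *core* be the $\rho$-neighborhood of $\{\pm\xi\}$. Suppose that the orbit of $u$ avoids the core before time $n$.

A finite endpoint $b$ of $W_n(u)$ satisfies $f^j(b)=\pm\xi$ for some $j<n$. The interval $f^j([u,b])$ has length at least $\rho$, and $f^{n-j}$ is monotone on it. By (G2), $n-j\le m$. This has two consequences.

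- By (G1), $f^n(b)$ is at distance at least $ca^{-1/2}$ from $\pm\xi$. If $f^n(u)$ lies in the core, then $u$ has room $ca^{-1/2}/2$.
- In every case $u$ has room $\rho^2$. The interval $f^{j+1}([u,b])$ has length at least $\rho^2$. This bound persists up to time $n$, because (G1) gives $|f'|\ge1$ within $\rho^2$ of the critical orbit.

Let $F$ be the set of points of $\Delta$ whose first $n_a$ visits to $\Delta$ miss $J_R$. By Lemma 4, $|F|\le2pe^{-a^3}$. Let $X$ be the set of points whose orbit meets the core or $F$ by time $S$. Applying (12) at the first such time gives
$$|X|\le CS\Lambda\big(\rho\sqrt a+|F|\rho^{-2}\big)=o(1).$$

*Step 3: time spent at low heights.* Put $\tau=\lfloor1/(a\psi(R-2))\rfloor$, which is $o(S)$. A point of height at least $R-1$ stays at height at least $R-2$ for $\tau$ steps.

Take $u\notin X$ and any $\tau$ consecutive times in $[0,S]$. They contain at most one visit to $J_R$, and therefore at most $2n_a$ visits to $\Delta$. By (10), the height is at most $R'$ at no more than
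$$(2n_a+1)\big(2+e^{R'^2/2}/a\big)\le\tau e^{-ca^2}$$
of these times. Writing $b_n=|\{u\in[-\Lambda,\Lambda]:|f^n(u)|\le R'\}|$, we obtain
$$\frac1\tau\sum_{j<\tau}b_{n-j}\le2\Lambda e^{-ca^2}+|X|=o(1).$$

*Step 4: from an average to one time.* For $j<\tau$, the map $f^j$ is increasing on $[R-1,A]$, has derivative at least $1$, and takes values in $[-\Lambda,\Lambda]$. Since $f^n=f^{n-j}\circ f^j$, the measure in the lemma is at most $b_{n-j}$ for every $j<\tau$. Averaging over $j$ finishes the proof. ∎

### E. Completion of the proof

Let $cL\le a\le L^2$, so that $\Lambda=L+2+o(1)$. Fix a small $\epsilon$ and put $R=(1-\epsilon)\min(A,L)$.

Take $u$ uniform on $[-p_j,p_j]$, where $p_j$ is the last such point below $(1-\epsilon)L$. This interval is a union of cylinders, and it covers all but a proportion $O(\epsilon)$ of $[-\Lambda,\Lambda]$. By Lemma 4(a) and (10), with probability $1-o(1)$ the orbit first enters $J_R$ at a time $o(S)$. Lemma 4(b) describes the point of entry.

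*Case 1: $t$ lies in a compact subset of $(0,1)$ and $a$ is good.* On $J_R$ we have $|f'(y)|\asymp a\,\big||y|-\xi\big|$. So the preimage in $J_R$ of a set of measure $o(1)$ has measure $o(1)$. Lemma 6 and symmetry give $|f^S(u)|>(1-2\epsilon)A$ with probability $1-o(1)$. Lemma 1(a) gives $|f^S(u)|\le A+O(1)$. Letting $\epsilon\to0$ in (4), we get
$$I_S(a)=\big(2t^2-\tfrac23+o(1)\big)L^3 .$$

*Case 2: $t$ lies in a compact subset of $(1,\infty)$.* The point of entry $y$ is asymptotically uniform on $J_R$. It is thrown to height $Lt\sqrt e\,|\psi(y)|+o(L)$. Except with probability $O(\epsilon)+o(1)$, this height exceeds $\Lambda$, and then it changes by less than $1$ up to time $S$. All heights involved are $O(L)$. Letting $\epsilon\to0$ in (4), we get
$$I_S(a)=\big(2H(t)-\tfrac23+o(1)\big)L^3 .$$
Cases 1 and 2, together with Lemma 5, prove (i).

*Case 3: $2\sqrt e\,L\le a\le L^2$.* The function $\omega$ of Section III is concave and vanishes at $-1/2$. Hence
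$$\frac{\omega(s-\eta)}{\omega(s)}\le1+\frac{\eta}{-1/2-s}.$$
Apply this with $e^s=(1+o(1))L/a$, for which $-1/2-s\ge\log2-o(1)$, and with $\eta=O(\epsilon)$. It shows that only a proportion $O(\epsilon)$ of $J_R$ is thrown to a height below $\Lambda$, uniformly in $a$. Lemma 4(b) and (4) give $I_S(a)\ge(\frac43-C\epsilon)L^3\ge L^3$ for small $\epsilon$.

*Case 4: $a\ge L^2$.* Every $u\in[1/2,2]$ is thrown at once to a height of at least $a/4$, which exceeds $\Lambda$. By Lemma 1(b), $I_S(a)\ge(a/4-1)^2-\frac23\Lambda^3-C\ge L^3$ for large $S$.

Cases 3 and 4 prove (ii). ∎
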